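# One-Bit Distributed Nonconvex Optimization with Linear Convergence without the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents minimizes the average of smooth local costs on $\mathbb R^m$ over links that carry one bit per round. Existing linear convergence results for this problem rely on convexity or on conditions such as the Polyak–Łojasiewicz inequality. We show that no condition of this kind is needed. One deterministic algorithm converges linearly to a global minimizer whenever the global cost is real-analytic near some global minimizer. Spurious local minima, singular solution sets and arbitrarily flat minima are allowed. After $k$ rounds the optimality gap is $O(2^{-\sigma k})$ with $\sigma=C/(2\cdot3^m)$, where $C$ is the minimum cut of the directed network. Thus a single rate serves all such costs. For analytic costs with a bounded sublevel set above the optimum, the best possible exponent is $C$ times the largest order of vanishing at a minimizer, up to factors depending only on $m$. Finally, for $m\ge2$, linear convergence is possible on a Denjoy–Carleman class if and only if the class is quasianalytic. The results are asymptotic: the constant in front of the rate depends on the problem.

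## 1 Introduction

In distributed optimization, agents that each know one term of a cost function cooperate to minimize the sum (Yang et al., 2019). Their links are digital, so accuracy is paid for in bits. The study of this cost goes back to Tsitsiklis and Luo (1987). A basic question is which problems can be solved exactly, and at a linear rate, over links of fixed capacity.

Li et al. (2011) showed that a coarse quantizer with a geometrically shrinking scale suffices for average consensus. For strongly convex costs, linear convergence at a finite data rate was obtained by Magnússon et al. (2020) and Michelusi et al. (2022), among others. Lower bounds were given by Alistarh and Korhonen (2021) and Lin et al. (2022). Quantized Newton-type methods reduce the dependence on the condition number when the Hessian is nonsingular (Alimisis et al., 2021). Our starting point is the work of Xu et al. (2022), who allowed nonconvex local costs and required the Polyak–Łojasiewicz (P–Ł) condition of the global cost. The same condition is used in recent work on more general compressors (Wang et al., 2026).

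**Table 1.** Linear convergence with finite data rates.

| Results | Global cost | Spurious local minima | Flatter than quadratic growth | Rate independent of the cost |
|---|---|---|---|---|
| Magnússon et al. (2020); Michelusi et al. (2022) | Strongly convex | No | No | No |
| Xu et al. (2022) | P–Ł | No | No | No |
| This paper | Analytic near one minimizer | Yes | Yes | Yes |

The P–Ł condition excludes every nonoptimal stationary point, and it fails even for $x^4$. On the other hand, polynomial costs, matrix and tensor factorization losses, and squared losses of neural networks with analytic activations are all real-analytic. For such costs, gradient methods may stall at a local minimum or converge sublinearly. Exchanging polynomial approximations of analytic local costs on a box gives only an error of the form $\exp(-ck^{1/(m+1)})$. This leaves open whether linear convergence at a finite data rate requires a benign landscape at all.

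We answer this question with three results.

(i) Theorem 1 gives exact consensus and linear convergence to a global minimizer for every analytic problem that has one. It holds on every strongly connected directed network with one-bit links. The rate does not depend on a condition number, a Łojasiewicz exponent, a multiplicity, a spectral gap or the number of agents.

(ii) Theorem 2 and Corollary 1 bound the rate of every algorithm. In each fixed dimension they determine the optimal exponent up to a constant factor. When the Hessian has bounded corank, the dependence on the dimension is also tight.

(iii) Theorem 3 identifies the regularity that is needed. Within the Denjoy–Carleman scale, analyticity can be weakened to quasianalyticity and no further.

The main tool is a new deflation theorem, Proposition 2. Deflation replaces a singular system of equations by a larger regular one (Leykin et al., 2006; Hauenstein et al., 2017; Giusti and Yakoubsohn, 2017). The size bounds in those works grow with the multiplicity of the singularity. Our systems also grow, but a coordinate that needs many auxiliary unknowns needs correspondingly few digits. We prove that the product of the two is bounded in terms of $m$ alone. The weighted coordinates used for this are modeled on those of Catlin (1984) and Abramovich et al. (2024).

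Section 2 states the problem and Section 3 describes the encoder and decoder. Section 4 gives the algorithm and its rate, and Section 5 gives the converse results. Sections 6 and 7 contain examples and conclusions. Proofs are in the appendices.

**Notation:** Smooth means $C^\infty$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a smooth function $g(t)$, $[t^k]g$ is its $k$th Taylor coefficient at $0$, and $T_kg$ is its Taylor polynomial of degree at most $k$. The letter $K$ denotes finite constants that may change from line to line.

## 2 Problem Formulation

There are $n\ge2$ agents on a directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$. Each arc carries one bit per round. A link of higher rate is a set of parallel arcs, and an undirected link is a pair of opposite arcs. The *capacity* $C$ is the least number of arcs entering a nonempty proper subset of $\mathcal V$.

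Agent $i$ knows $\mathcal G$, its own label and a cost $f_i:\mathbb R^m\to\mathbb R$. The problem is
$$
\min_{x\in\mathbb R^m}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}
$$
An *algorithm* specifies the bits that each agent sends and its estimate $x_i(k)$ after $k$ rounds. These are measurable functions of its own cost, the bits it has received and a shared random seed. Local computation is unrestricted. The algorithm *achieves the exponent* $\sigma>0$ on a problem if, almost surely, there is $K<\infty$ such that
$$
f(x_i(k))-f^\star\le K2^{-\sigma k}\qquad\text{for all }i\text{ and }k,\tag{2}
$$
where $f^\star$ is the optimal value.

Let $M=(M_k)_{k\ge0}$ be a positive log-convex sequence with $M_0=1$. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the smooth functions $g$ that satisfy, on each compact set, bounds of the form $|\partial^\alpha g|\le K^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$. The class is *quasianalytic* if
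$$
\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty .
$$
The choice $M_k\equiv1$ gives the real-analytic functions.

**Assumption 1.** The graph $\mathcal G$ is strongly connected, that is, $C\ge1$.

**Assumption 2.** Each $f_i$ is smooth.

**Assumption 3.** The set $\mathbb X^\star$ of global minimizers of $f$ is nonempty.

**Assumption 4.** Near some $x^\star\in\mathbb X^\star$, the global cost $f$ is real-analytic or, more generally, belongs to a quasianalytic class $\mathcal C_M$.

The *order* $p\ge2$ of a minimizer $x^\star$ is the lowest degree in the Taylor series of $f-f^\star$ at $x^\star$. For finite $p$, its *rank* $r\ge1$ is the rank at $x^\star$ of the Jacobian of the map $(\partial^\alpha f)_{|\alpha|=p-1}$. When $p=2$, this is the rank of the Hessian. The P–Ł condition holds *near* $x^\star$ if $\|\nabla f\|^2\ge2\nu(f-f^\star)$ on a neighborhood of $x^\star$, for some $\nu>0$.

**Remark 1.** Assumption 4 concerns only regularity. Unlike the P–Ł condition, analyticity on $\mathbb R^m$ is preserved under sums, so it can be checked agent by agent. The agents are not given $x^\star$, a neighborhood of it, or any bound on the derivatives of other agents' costs.

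## 3 Modular Encoder–Decoder Scheme

All communication consists of additions over the network.

**Lemma 1.** Under Assumption 1, suppose that each agent holds an integer in $[0,2^b)$. Then all agents can learn the sum by a fixed schedule of at most $2b/C+4n$ rounds.

**Proof:** See Appendix B.

Now suppose that agent $i$ holds a real number $v_i$, and let $v=\sum_iv_i$. The scheme has two common parameters, a scale $s>0$ and an integer $L\ge1$. Put
$$
\mu=2^{-L},\qquad \Delta=\mu s/n,\qquad b=L+\lceil\log_2n\rceil+3.
$$

> **Encoder.** Agent $i$ rounds $v_i/\Delta$ to a nearest integer and reduces the result modulo $2^b$.

> **Decoder.** The residues are added by Lemma 1. Each agent takes the integer in $[-2^{b-1},2^{b-1})$ that is congruent to the sum, and multiplies it by $\Delta$. Call the result $\hat v$.

This takes at most $2L/C+8n$ rounds, and every agent obtains the same $\hat v$. If $|v|\le2s$, the sum of the rounded integers has absolute value at most $2n2^L+n/2<2^{b-1}$. It is then recovered exactly, so
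$$
|v|\le2s\quad\Longrightarrow\quad|\hat v-v|\le\mu s/2.\tag{3}
$$

**Remark 2.** Only the sum has to be small, and the individual $v_i$ may be arbitrarily large. Modular coding of sums goes back to Körner and Marton (1979). Lu and De Sa (2020) used modular quantization in decentralized optimization.

## 4 Distributed Deflation Algorithm with Finite Data Rates

The algorithm solves equations that are linear in $f$. Call a map $E(w)$ *additive* if each component is a finite sum of terms
$$
q(w)\,(\partial^\alpha f)(P(w)),
$$
where $q$ is a polynomial and $P$ is a polynomial map, both with rational coefficients. Replacing $f$ by $f_i/n$ gives a map $E^{(i)}$ that agent $i$ can evaluate, and $E=\sum_iE^{(i)}$.

A *plan* $\pi$ consists of the following data:

- an ordering of the coordinates and a splitting $x=(x^1,\dots,x^\ell,z)$ into blocks, where $\ell=0$ or an empty $z$ is allowed; we write $x^{>j}=(x^{j+1},\dots,x^\ell,z)$;
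- for each $j$, positive integers $a_j$ and $S_j\ge\dim x^j$, and a formula for an additive map $E_j(y,x^{>j})\in\mathbb R^{S_j}$ with $y\in\mathbb R^{S_j}$;
- rational starting points $y_j^0$, rational scales $s_j>0$, a rational vector $\bar z$, and integers $L,H\ge1$.

There are countably many plans, and their descriptions do not involve the costs.

> **Algorithm 1: Quantized Deflation with Plan $\pi$ and Precision $N$**
>
> For each agent $i\in\mathcal V$.
>
> **Initialization:** $z=\bar z$.
>
> **for** $j=\ell,\dots,1$:
> 1. Set $y=y_j^0$.
> 2. **for** $\tau=0,\dots,\lceil N/(La_j)\rceil-1$:
>    - **Send:** Encode each component of $E_j^{(i)}(y,x^{>j})$ with parameters $s_j2^{-L\tau}$ and $L$.
>    - **Receive:** Decode the estimate $\hat E$ of $E_j(y,x^{>j})$.
>    - **Update:** $y\leftarrow y-\hat E$.
> 3. Let $x^j$ consist of the leading components of $y$.
>
> **Output:** $X_\pi(N)=(x^1,\dots,x^\ell,z)$.

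Whether or not the plan suits $f$, all agents obtain the same output. They do so in at most $\kappa_\pi N+O(1)$ rounds, where
$$
\kappa_\pi=\Big(\frac2C+\frac{8n}L\Big)\sum_{j=1}^\ell\frac{S_j}{a_j}.\tag{4}
$$
Call $\pi$ *valid* if, for all $N\ge1$,
$$
f(X_\pi(N))-f^\star\le H2^{-N},\qquad\|X_\pi(N+1)-X_\pi(N)\|\le H2^{-N/H}.\tag{5}
$$

The second algorithm finds a valid plan by discarding those that are refuted. This device is known from inductive inference (Gold, 1967) and switching control (Fu and Barmish, 1986).

> **Algorithm 2: Quantized Global Optimization with Target Exponent $\sigma$**
>
> For each agent $i\in\mathcal V$.
>
> **Initialization:** Fix common enumerations of $\mathbb Q^m$ and of the plans with $4\sigma\kappa_\pi<1$. Let $\pi$ be the first plan and set $x_i=0$.
>
> **for** epochs $e=1,2,\dots$:
> 1. **Compute:** Use Algorithm 1 to obtain $X_\pi(2^e)$ and $X_\pi(1),\dots,X_\pi(e+1)$.
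> 2. **Test:** Reject $\pi$ if the second inequality in (5) fails for some $N\le e$.
> 3. **Compare:** For each $N\le e$ and each of the first $e$ rational points $x'$, let $v_i=(f_i(X_\pi(N))-f_i(x'))/n$. Use Lemma 1 to count the agents with $|v_i|>2^e/n$. If there are none, compute $\hat v$ with parameters $2^e$ and $2e$, and reject $\pi$ if $\hat v>H2^{-N}+2^{-e}$.
> 4. **Update:** Set $x_i=X_\pi(2^e)$. If $\pi$ was rejected, pass to the next plan.

What has to be proved is that a valid plan with small $\kappa_\pi$ exists. This takes two propositions.

A smooth germ $\varphi(z)$ at $z^\star$ has a *representation of size $S$* if there are an additive map $E(y,z)\in\mathbb R^S$ and a point $y^\star\in\mathbb R^S$ such that

- $E(y^\star,z^\star)=0$ and $\partial_yE(y^\star,z^\star)$ is invertible;
- $\varphi(z)$ consists of the leading components of the implicit solution $y=Y(z)$.

**Proposition 1 (nonsaturation).** Fix a representation and an integer $L\ge1$, and let $\mu=2^{-L}$. After multiplying $E$ by a suitable rational matrix, there are a rational $y^0$, a rational $s>0$ and an open neighborhood $W$ of $z^\star$ with the following property. For every $z\in W$, the inner loop of Algorithm 1 satisfies
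$$
\|y^\tau-Y(z)\|_\infty\le s\mu^\tau\qquad\text{for all }\tau\ge0 .
$$

**Proof:** See Appendix C.

**Proposition 2 (weighted deflation).** Suppose that Assumptions 2–4 hold and that $x^\star$ has finite order $p$ and rank $r$. After reordering the coordinates, there are a splitting $x=(x^1,\dots,x^\ell,z)$, integers $p=a_1\le\dots\le a_\ell$, and germs $\varphi_j(x^{>j})$ with representations of sizes $S_j$, such that the following holds. The functions $u_j=x^j-\varphi_j(x^{>j})$ vanish at $x^\star$,
$$
f(x)-f^\star\le K\max_{j\le\ell}\|u_j(x)\|_\infty^{a_j}\quad\text{near }x^\star,\tag{6}
$$
and
$$
B:=\sum_{j=1}^\ell\frac{S_j}{a_j}\le\frac{(2r+1)3^{m-r}-1}{2p}.\tag{7}
$$
If the P–Ł condition holds near $x^\star$, then Assumption 4 is not needed, and one can take $\ell=1$ and $B=r/2$.

**Proof:** See Appendix D.

**Theorem 1 (linear convergence).** Suppose that Assumptions 1–4 hold, and let the agents run Algorithm 2 with
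$$
\sigma=\frac{C}{2\cdot3^m}.
$$
Then all agents hold the same estimate $x(k)$ in every round, $x(k)$ converges linearly to a point of $\mathbb X^\star$, and
$$
f(x(k))-f^\star\le K2^{-\sigma k}\qquad\text{for all }k.
$$
The same conclusions hold in each of the following cases.

(a) The minimizer $x^\star$ has finite order $p$ and rank $r$, and
$$
0<\sigma\le\frac{pC}{4(2r+1)3^{m-r}}.\tag{8}
$$

(b) Assumption 4 is replaced by the P–Ł condition near a minimizer with Hessian rank $r$, and $\sigma>0$ satisfies $4r\sigma<C$.

**Proof:** See Appendix E.

**Remark 3.** Neither $a_j$ nor $S_j$ is bounded in terms of $m$. By (6), however, a gap of order $2^{-N}$ requires only $N/a_j$ digits of the $j$th system. The number of bits is therefore governed by the ratios $S_j/a_j$, which (7) controls.

**Remark 4.** Theorem 1 is a statement about achievable rates. The constant $K$ accounts for a global search over plans, and we give no bound on it. The linear rate of $x(k)$ itself, unlike that of the gap, may depend on $f$. The algorithms of Xu et al. (2022) are much simpler, need no routing, and assume only Lipschitz gradients besides the P–Ł condition. Theorem 1 does not cover costs of such low regularity.

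## 5 Fundamental Limits with Finite Data Rates

An algorithm could have the solution of one problem built in, so a converse must concern a family of problems. We use translations. Fix a nonempty proper set $U\subset\mathcal V$ entered by exactly $C$ arcs, and an agent $j\notin U$. For $v\in\mathbb R^m$, the *shifted problem* replaces $f_j$ by $f_j+n\big(f(\cdot-v)-f\big)$. Its global cost is $f(\cdot-v)$.

Let $\sigma^\star$ be the supremum of the exponents that a single algorithm achieves on a set of shifts of positive Lebesgue measure.

**Theorem 2 (rate limit).** Suppose that Assumptions 1–3 hold. Suppose also that, for some $\lambda>0$,
$$
\operatorname{vol}\{x:f(x)-f^\star\le\varepsilon\}\le K\varepsilon^\lambda\quad\text{for all small }\varepsilon.\tag{9}
$$
Then $\sigma^\star\le C/\lambda$.

**Proof:** See Appendix F.

**Corollary 1 (optimal exponent).** Suppose that Assumptions 1–3 hold, that $f$ is real-analytic, and that $\{f\le f^\star+\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$. Let $p^\star$ be the largest order of a minimizer. Then
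$$
\frac{Cp^\star}{4\cdot3^m}\le\sigma^\star\le Cp^\star .
$$
If the smallest Hessian rank $r^\star$ on $\mathbb X^\star$ is positive, then also
$$
\frac{C}{2(2r^\star+1)3^{m-r^\star}}\le\sigma^\star\le\frac{2C}{r^\star}.
$$
The last lower bound improves to $C/(4r^\star)$ if the P–Ł condition holds near every minimizer.

**Proof:** See Appendix F.

**Remark 5.** Theorem 2 is a volume form of the counting argument of Tsitsiklis and Luo (1987). For analytic costs, the supremum of the admissible $\lambda$ in (9) is the real log canonical threshold (Watanabe, 2009). Corollary 1 shows that a high order of vanishing, which slows gradient methods, increases the best rate per bit.

The last theorem shows that smoothness alone is not enough.

**Theorem 3 (sharp regularity threshold).** Suppose that Assumption 1 holds and $m\ge2$.

(a) If $\mathcal C_M$ is quasianalytic, one algorithm achieves the exponent $C/(2\cdot3^m)$ on every problem that has local costs in $\mathcal C_M$ and a global minimizer.

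(b) If $\mathcal C_M$ is not quasianalytic, then for every algorithm, randomized or not, there is a problem with local costs in $\mathcal C_M$ such that
$$
\limsup_{k\to\infty}\big(f(x_1(k))-f^\star\big)^{1/k}\ge1\quad\text{almost surely}.
$$
The local costs can be chosen with globally Lipschitz gradients, and $f$ with a unique global minimizer.

**Proof:** Part (a) follows from Theorem 1. For part (b), see Appendix G.

## 6 Illustrative Examples

First, let $a\ge4$ be a power of two, let $g$ be analytic, and consider
$$
f(y,z)=(y-g(z))^2+(z-z^\star)^a,
$$
split in any smooth way among the agents. The P–Ł condition fails along the curved valley $y=g(z)$, which need not be known to any agent.

The equation $\partial_yf=0$ represents $\varphi_1=g$, with $S_1=1$ and $a_1=2$. To locate $z^\star$, take as unknowns $z$ and the coefficients of a polynomial $y(t)$ of degree less than $a$. Impose
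$$
[t^k]\,\partial_yf(y(t),z+t)=0\quad(0\le k<a),\qquad[t^{a-1}]\,f(y(t),z+t)=0 .
$$
The first $a$ equations make $y(t)$ the Taylor polynomial of $g(z+t)$. The last then reads $a(z-z^\star)=0$. The system is regular, with $S_2=a+1$ and $a_2=a$, so $B\le7/4$. By Appendix E, every exponent below $C/14$ is achievable, however large $a$ is. Theorem 2 gives $\sigma^\star\le2C$.

Next, let $f=(g_1g_2\cdots g_m)^2$, where the analytic functions $g_j$ vanish at $x^\star$ and have independent gradients there. Near $x^\star$ the solution set consists of $m$ crossing hypersurfaces. Here $p=2m$ and $r=m$, so (8) allows $\sigma=C/6$ in every dimension.

## 7 Conclusions

One bit per link and round suffices for linear convergence to the global optimum of every analytic problem that has one. The rate can be chosen from the dimension and the minimum cut alone. Among Denjoy–Carleman classes, the exact requirement in dimension at least two is quasianalyticity.

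We have not determined the worst-case dependence on the dimension. The best exponent valid for all analytic problems lies between $C/(2\cdot3^m)$ and $2C/m$. Closing this gap, and replacing the enumeration of plans by an efficient procedure, remain open.

## References

Abramovich, D., Temkin, M., and Włodarczyk, J. (2024). Functorial embedded resolution via weighted blowings up. *Algebra & Number Theory*, 18.

Alimisis, F., Davies, P., and Alistarh, D. (2021). Communication-efficient distributed optimization with quantized preconditioners. *ICML*.

Alistarh, D. and Korhonen, J. H. (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*. arXiv:2010.08222.

Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, 10. arXiv:math/0108204.

Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 12.

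Catlin, D. (1984). Boundary invariants of pseudoconvex domains. *Annals of Mathematics*, 120.

Edmonds, J. (1973). Edge-disjoint branchings. In *Combinatorial Algorithms*.

Fu, M. and Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control*, 31.

Giusti, M. and Yakoubsohn, J.-C. (2017). Numerical approximation of multiple isolated roots of analytic systems. arXiv:1707.06301.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10.

Hauenstein, J. D., Mourrain, B., and Szanto, A. (2017). On deflation and multiplicity structure. *Journal of Symbolic Computation*, 83.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Körner, J. and Marton, K. (1979). How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25.

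Leykin, A., Verschelde, J., and Zhao, A. (2006). Newton's method with deflation for isolated singularities of polynomial systems. *Theoretical Computer Science*, 359.

Li, T., Fu, M., Xie, L., and Zhang, J.-F. (2011). Distributed consensus with limited communication data rate. *IEEE Transactions on Automatic Control*, 56.

Lin, C.-Y., Kostina, V., and Hassibi, B. (2022). Differentially quantized gradient methods. *IEEE Transactions on Information Theory*, 68.

Lu, Y. and De Sa, C. (2020). Moniqua: Modulo quantized communication in decentralized SGD. *ICML*.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Transactions on Signal Processing*, 68.

Michelusi, N., Scutari, G., and Lee, C.-S. (2022). Finite-bit quantization for distributed algorithms with linear convergence. *IEEE Transactions on Information Theory*, 68.

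Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

Razborov, A. A. (2003). Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67.

Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tsitsiklis, J. N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity*, 3.

Wang, H., Liwang, M., Hong, Y., Johansson, K. H., and Yi, X. (2026). Unified communication compression beyond global error bounds for distributed nonconvex optimization. arXiv:2604.10615.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Xu, L., Yi, X., Sun, J., Shi, Y., Johansson, K. H., and Yang, T. (2022). Quantized distributed nonconvex optimization algorithms with linear convergence under the Polyak–Łojasiewicz condition. arXiv:2207.08106.

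Yang, T., et al. (2019). A survey of distributed optimization. *Annual Reviews in Control*, 47.

## Appendix A. Useful Lemmas

The following results are known.

**Lemma 2** (Edmonds, 1973). Suppose that every nonempty vertex set not containing a given root is entered by at least $C$ arcs. Then there are $C$ arc-disjoint spanning trees directed away from the root.

**Lemma 3** (Bierstone and Milman, 2004, Sections 2–4). Let $\mathcal C_M$ be quasianalytic, and let $\mathcal Q$ be the union of the classes defined by the shifted sequences $(M_{k+j})_k$, $j\ge0$. Then $\mathcal Q$ contains the polynomials. It is closed under sums, products, composition, differentiation and the implicit function theorem. A germ in $\mathcal Q$ with zero Taylor series is zero.

**Lemma 4** (Rebjock and Boumal, 2023, Corollary 2.17). If $f$ is $C^2$ and satisfies the P–Ł condition near $x^\star\in\mathbb X^\star$, then near $x^\star$ the set $\mathbb X^\star$ is a $C^1$ submanifold. Its tangent space at $x^\star$ is $\ker\nabla^2f(x^\star)$.

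**Lemma 5.** Let $g$ be a smooth real function on an interval $I$, and let $c>0$.

(a) If $|g^{(p)}|\ge c$, then $\{|g|\le\varepsilon\}$ has measure at most $K_p(\varepsilon/c)^{1/p}$ (Carbery et al., 1999).

(b) If $|g''|\ge c$ and $I$ is bounded, then $|\int_Ie^{\mathrm ig}|\le8c^{-1/2}$ (van der Corput; see Stein, 1993, Chapter VIII).

(c) If $g$ is a polynomial of degree at most $D$ that maps $[0,1]$ into an interval of length $c$, then $|g'(0)|\le cD^2$ (Markov's inequality).

**Lemma 6** (Hörmander, 1983, Theorem 1.3.5). Let $\delta_0\ge\delta_1\ge\dots>0$ be summable. There is a smooth $u\ge0$, supported in $[0,\sum_k\delta_k]$, with $\int u=1$ and $|u^{(k)}|\le2^k/(\delta_0\cdots\delta_k)$.

## Appendix B. Proof of Lemma 1

Fix a root and apply Lemma 2 to $\mathcal G$ and to its reverse. This gives $C$ arc-disjoint spanning trees directed toward the root, and $C$ directed away from it.

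Split each integer into $C$ blocks of $\lceil b/C\rceil$ digits. The sum of corresponding blocks has at most $w=\lceil b/C\rceil+\lceil\log_2n\rceil$ digits. Add each block along its own inward tree, least significant digit first. A nonroot agent at depth $d$ sends digit $j$ of its subtree sum in round $j+n-1-d$. It has received digit $j$ from each child one round earlier, and it keeps the carry.

After $w+n-2$ rounds the root knows all block sums. It broadcasts them along the outward trees in another $w+n-2$ rounds. The total is at most $2b/C+4n$. ∎

## Appendix C. Proof of Proposition 1

Multiply $E$ by a rational matrix close to $\partial_yE(y^\star,z^\star)^{-1}$. By continuity, we can then choose a rational $s>0$ and a neighborhood $W$ such that
$$
\|I-\partial_yE(y,z)\|_\infty\le\mu/2,\qquad\|Y(z)-y^\star\|_\infty\le s/2
$$
whenever $z\in W$ and $\|y-y^\star\|_\infty\le2s$. Take a rational $y^0$ within $s/2$ of $y^\star$. The claim holds for $\tau=0$.

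Suppose that it holds for $\tau$. The segment from $Y(z)$ to $y^\tau$ lies in the above ball, so
$$
\|y^\tau-Y(z)-E(y^\tau,z)\|_\infty\le s\mu^{\tau+1}/2 .
$$
In particular, $\|E(y^\tau,z)\|_\infty\le2s\mu^\tau$. By (3), the decoding error is at most $s\mu^{\tau+1}/2$. Adding the two errors gives the claim for $\tau+1$. ∎

## Appendix D. Proof of Proposition 2

We construct the blocks one at a time. Suppose that $\varphi_1,\dots,\varphi_\ell$ have been defined. Let $z$ denote the remaining coordinates and put $\zeta=z-z^\star$. Then $(u_1,\dots,u_\ell,\zeta)$ is a triangular system of local coordinates centered at $x^\star$.

Write $F_\ell(u,\zeta)$ for $f-f^\star$ in these coordinates. A *monomial of $F_\ell$* is a monomial $u^\alpha\zeta^\beta$ with nonzero Taylor coefficient. Put $w(\alpha)=\sum_{j\le\ell}|\alpha_j|/a_j$. We maintain that each $a_j$ divides $a_{j+1}$ and that
$$
w(\alpha)+|\beta|/a_\ell\ge1\quad\text{for every monomial of }F_\ell.\tag{D.1}
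$$

**Step 1: the first block.** All derivatives of $f$ of order $p-1$ vanish at $x^\star$. By the definition of $r$, some $r$ of them have an invertible Jacobian with respect to some $r$ coordinates. Call these derivatives $E_1$ and these coordinates $x^1$.

The equation $E_1=0$ defines $\varphi_1$, with $S_1=r$. Set $a_1=p$. The order of vanishing does not depend on the coordinates, so (D.1) holds.

**Step 2: the next weight.** If every monomial of $F_\ell$ has $w(\alpha)\ge1$, stop. By (D.1), this happens at the latest when $z$ is empty.

Otherwise, let $a$ be the largest of the numbers $a_\ell,2a_\ell,4a_\ell,\dots$ such that
$$
w(\alpha)+|\beta|/a\ge1\quad\text{for every monomial of }F_\ell.\tag{D.2}
$$
It exists by (D.1) and because some monomial has $w(\alpha)<1$.

Give $u_j$ the integer weight $q_j=2a/a_j$, and give each coordinate of $\zeta$ the weight $1$. Let $D$ be the least weighted degree of a monomial of $F_\ell$, and let $P(u,\zeta)$ be the sum of the Taylor terms of that weighted degree.

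Since (D.2) fails with $2a$ in place of $a$, we have $D<2a$. Also $D\ge p\ge2$. By (D.2), monomials with $\beta=0$ have weighted degree at least $2a$. Hence $P$ depends on $\zeta$. After reordering the coordinates of $z$, the polynomial $\partial_{\zeta_1}P$ is nonzero.

**Step 3: a family of arcs.** Fix vectors $c_1,\dots,c_\ell$ and $v$, to be chosen below. For $z$ near $z^\star$, define a polynomial arc $\gamma(t)$ whose last block is $z+tv$. Its other blocks are defined in the order $j=\ell,\dots,1$ by
$$
\gamma^j(t)=T_{q_j-1}\big[\varphi_j(\gamma^{>j}(t))\big]+c_jt^{q_j}.\tag{D.3}
$$
By Taylor's formula,
$$
u_j(\gamma(t))=t^{q_j}\rho_j(t,z)
$$
with $\rho_j$ smooth. This identity holds for all $z$ near $z^\star$.

At $z=z^\star$ we have $\rho_j(0,z^\star)=c_j-[t^{q_j}]\varphi_j(\gamma^{>j}(t))$. The subtracted term depends continuously on $v,c_{j+1},\dots,c_\ell$ and not on the other $c_i$. Therefore the triangular map $(c,v)\mapsto(\rho(0,z^\star),v)$ is continuous and onto $\mathbb R^m$. We can thus choose rational $c$ and $v$ with
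$$
\partial_{\zeta_1}P(\rho(0,z^\star),v)\ne0.\tag{D.4}
$$

**Step 4: a new regular equation.** Define $h(z)=[t^{D-1}]f(\gamma(t))$. Since $D\ge2$,
$$
h(z)=[t^{D-1}]\,F_\ell\big(t^{q_1}\rho_1(t,z),\dots,t^{q_\ell}\rho_\ell(t,z),\,z-z^\star+tv\big).
$$
At $z=z^\star$ the composed function is $O(t^D)$, so $h(z^\star)=0$. Differentiating gives
$$
\partial_{z_1}h(z^\star)=[t^{D-1}]\Big(\partial_{\zeta_1}F_\ell+\sum_{j\le\ell}t^{q_j}\big\langle\partial_{z_1}\rho_j,\nabla_{u_j}F_\ell\big\rangle\Big),
$$
with the derivatives evaluated along the arc for $z=z^\star$.

Every monomial of $\nabla_{u_j}F_\ell$ has weighted degree at least $D-q_j$. So each term of the sum is $O(t^D)$ and does not contribute. It follows from (D.4) that
$$
\partial_{z_1}h(z^\star)=\partial_{\zeta_1}P(\rho(0,z^\star),v)\ne0.\tag{D.5}
$$

Put $x^{\ell+1}=z_1$ and $a_{\ell+1}=a$. Let $\varphi_{\ell+1}$ be the function of the other coordinates of $z$ that is defined by $h=0$. The resulting change of coordinates involves only $\zeta$ and fixes the origin. It turns $\zeta^\beta$ into a series of monomials of degree at least $|\beta|$. Hence (D.2) gives (D.1) for $\ell+1$.

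**Step 5: a representation of $\varphi_{\ell+1}$.** For $j\le\ell$, let $E_j$, $y_j^\star$ and $Y_j$ belong to the representation of $\varphi_j$. Take as unknowns $z_1$ and the coefficients of polynomials $y_j(t)\in\mathbb R^{S_j}$ of degree less than $q_j$.

Form an arc $\tilde\gamma(t)$ with last block $z+tv$. Its $j$th block is the vector of leading components of $y_j(t)$ plus $c_jt^{q_j}$. Impose
$$
[t^k]\,E_j\big(y_j(t),\tilde\gamma^{>j}(t)\big)=0\qquad(1\le j\le\ell,\ 0\le k<q_j),\tag{D.6}
$$
$$
[t^{D-1}]\,f(\tilde\gamma(t))=0.\tag{D.7}
$$
By the chain rule, these equations are additive. They form a square system of size
$$
S_{\ell+1}=1+\sum_{j\le\ell}q_jS_j.\tag{D.8}
$$

For each $z$ near $z^\star$, the polynomials $y_j(t)=T_{q_j-1}[Y_j(\gamma^{>j}(t))]$ solve (D.6) and give $\tilde\gamma=\gamma$. Consider the Jacobian of (D.6) with respect to the coefficients of the $y_j$, at this solution with $z=z^\star$. Order equations and unknowns by decreasing $j$ and then by increasing $k$. The Jacobian is block triangular, and its diagonal blocks are the matrices $\partial_yE_j$ at their base points. It is therefore invertible.

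Eliminating these coefficients turns (D.7) into $h(z)=0$. The Schur complement in the full Jacobian is thus $\partial_{z_1}h(z^\star)$, which is nonzero by (D.5). Hence (D.6)–(D.7), with $z_1$ listed first, is a representation of $\varphi_{\ell+1}$.

**Step 6: the count.** Let $B_\ell=\sum_{j\le\ell}S_j/a_j$. Dividing (D.8) by $a$ gives $S_{\ell+1}/a_{\ell+1}=1/a+2B_\ell$. Therefore
$$
B_1=r/p,\qquad B_{\ell+1}\le3B_\ell+1/p .
$$
There are at most $m-r$ steps after the first, and (7) follows.

**Step 7: the estimate.** When the construction stops, every monomial has $w(\alpha)\ge1$. For each of the finitely many $\alpha$ with $w(\alpha)<1$, the function $\partial_u^\alpha F_\ell(0,\zeta)$ therefore has zero Taylor series. By Lemma 3, the $\varphi_j$ and $F_\ell$ belong to $\mathcal Q$, so these functions vanish near $\zeta=0$.

Expand $F_\ell$ in $u$ to degree $a_\ell-1$, with remainder. Every $\alpha$ with $|\alpha|=a_\ell$ has $w(\alpha)\ge1$. Hence $F_\ell$ is a finite sum of bounded functions multiplied by monomials $u^\alpha$ with $w(\alpha)\ge1$. If $\delta=\max_j\|u_j\|_\infty^{a_j}\le1$, then $|u^\alpha|\le\delta^{w(\alpha)}\le\delta$. This proves (6).

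**The P–Ł case.** By Lemma 4, a zero Hessian would make $f$ constant near $x^\star$. Since the order is finite, $p=2$, and $\mathbb X^\star$ is locally a submanifold of dimension $m-r$. It lies in $\{E_1=0\}$, which is a submanifold of the same dimension, so the two agree near $x^\star$. Both $f-f^\star$ and its gradient vanish there. Hence $f-f^\star\le K\|u_1\|_\infty^2$, and Step 1 alone gives $B=r/2$. ∎

## Appendix E. Proof of Theorem 1

**A valid plan exists.** Suppose first that $f$ is constant near $x^\star$. This covers infinite order under Assumption 4, and $r=0$ in case (b). A plan with $\ell=0$ and a rational minimizer $\bar z$ is then valid and has $\kappa_\pi=0$.

Otherwise, apply Proposition 2. In each case of the theorem,
$$
8B\sigma<C.\tag{E.1}
$$
In case (a), this follows from (7) and (8). In case (b), it follows from $B=r/2$. The choice $\sigma=C/(2\cdot3^m)$ satisfies (8), because $p\ge2$ and $2r+1\le3^r$. The rest of the proof uses only (E.1).

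By (4) and (E.1), we can choose $L$ so large that $4\sigma\kappa_\pi<1$. Apply Proposition 1 to each $\varphi_j$ to obtain $E_j$, $y_j^0$, $s_j$ and $W_j$.

Take a rational $\bar z$ near $z^\star$, and complete it to a point $\bar x$ by setting $\bar x^j=\varphi_j(\bar x^{>j})$. If $\bar z$ is close enough to $z^\star$, then $\bar x^{>j}\in W_j$ for all $j$, and (6) holds on a neighborhood of $\bar x$.

Write $X=X_\pi(N)$. By descending induction on $j$, for all large $N$,
$$
X^{>j}\in W_j,\qquad\|X^j-\varphi_j(X^{>j})\|_\infty\le s_j2^{-N/a_j},\qquad\|X^j-\bar x^j\|=O(2^{-N/a_\ell}).
$$
The first statement follows from the third for larger $j$. The second is Proposition 1. The third follows from the second because $\varphi_j$ is locally Lipschitz.

By (6), $f(X)-f^\star=O(2^{-N})$. Thus (5) holds for all $N$ once $H$ is large enough.

**The algorithm settles on a valid plan.** Every decision is based on common decoded values, so all agents remain in the same state. By (3), each comparison that is carried out has error at most $2^{-e-1}$. Since $f(x')\ge f^\star$, a valid plan is never rejected.

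If a plan violates the second inequality in (5), it fails the test in every sufficiently late epoch. If it violates the first, then by continuity there are $N$ and a rational $x'$ with $f(X_\pi(N))-f(x')>H2^{-N}$. This comparison is carried out, and leads to rejection, in every sufficiently late epoch. So each invalid plan is used for only finitely many epochs. The algorithm therefore reaches the first valid plan $\pi$ in its list and keeps it.

**The rate.** From then on, epoch $e$ lasts at most $\kappa_\pi2^e+O(e^3)$ rounds. It ends at a round $k_e\le\kappa_\pi2^{e+1}+O(e^4)$. For $k_e\le k<k_{e+1}$ the estimate is $X_\pi(2^e)$, and for large $e$,
$$
\sigma k\le4\sigma\kappa_\pi2^e+O(e^4)\le2^e .
$$
Hence $f(x(k))-f^\star\le H2^{-\sigma k}$ for all large $k$. Enlarging the constant covers the earlier rounds.

By (5), $X_\pi(N)$ converges to a point $x_\infty\in\mathbb X^\star$, and $\|x(k)-x_\infty\|\le K2^{-\sigma k/H}$. ∎

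## Appendix F. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Fix the seed and an agent $i\in U$. The costs held in $U$ do not depend on the shift $v$. So $x_i(k)$ is determined by the $Ck$ bits that have entered $U$, and it takes at most $2^{Ck}$ values.

Let $\sigma>\sigma'>C/\lambda$. By (9), for large $k$ the shifts with $f(x_i(k)-v)-f^\star\le2^{-\sigma'k}$ form a set of measure at most $K2^{(C-\lambda\sigma')k}$. These measures are summable. By the Borel–Cantelli lemma, almost every shift lies in only finitely many of these sets, and (2) fails for such a shift. Fubini's theorem in the shift and the seed completes the proof. ∎

**Corollary 1.** The function $f$ is analytic and nonconstant, so all orders are finite. The order is upper semicontinuous on the compact set $\mathbb X^\star$, so $p^\star$ is finite and attained. The lower bounds follow from Theorem 1, since shifts preserve orders and ranks.

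For the upper bounds we verify (9). By compactness, it suffices to do so in a small ball around each minimizer.

At a minimizer of order $p$, some directional derivative of order $p$ is nonzero. It stays bounded away from zero on a small ball. Lemma 5(a) and Fubini's theorem give the volume bound $K\varepsilon^{1/p}\le K\varepsilon^{1/p^\star}$. Thus $\lambda=1/p^\star$ is admissible.

If $r^\star\ge1$, then on a small ball $f$ is uniformly strongly convex along the translates of some $r^\star$-dimensional subspace. Let $x$ and $x'$ lie in one such slice, both with gap at most $\varepsilon$. For a fixed $c>0$,
$$
0\le f\big(\tfrac{x+x'}2\big)-f^\star\le\varepsilon-c\|x-x'\|^2 .
$$
Each slice of the sublevel set therefore has diameter $O(\sqrt\varepsilon)$, so $\lambda=r^\star/2$ is admissible. ∎

## Appendix G. Proof of Theorem 3(b)

It suffices to treat $x=(y,z)\in\mathbb R^2$, since the squares of any further coordinates can be added to $f_1$. We construct a valley whose floor has $2^j$ candidate positions at scale $j$. A Fourier estimate shows that the algorithm's output probabilities are close to low-degree polynomials in the depths of these candidates. The last step is the polynomial method (Nisan and Szegedy, 1994; Razborov, 2003).

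**Step 1: plateau functions.** Define the complete norm
$$
\|g\|_M=\sup_{\alpha,x}\frac{|\partial^\alpha g(x)|}{|\alpha|!\,M_{|\alpha|}}.
$$
Apply Lemma 6 with $\delta_0=\delta$ and $\delta_k=\min\{\delta,4M_{k-1}/(kM_k)\}$. Since the class is not quasianalytic, $\sum_k\delta_k\to0$ as $\delta\to0$. The resulting function satisfies $|u^{(k)}|\le K2^{-k}k!M_k$.

Convolving $u$ with an indicator function gives, for any interval, a *plateau function*. It is supported in that interval, takes values in $[0,1]$, equals $1$ on the middle third, and obeys derivative bounds of the same form.

Let $\chi_0$ be a plateau function for $[-3,3]$. For any plateau function $\chi$, Leibniz's rule and the inequality $M_iM_j\le M_{i+j}$ show that
$$
\chi_0(y)\chi(z)^2,\qquad\chi_0(y)\chi(z),\qquad y\chi_0(y)\chi(z)\tag{G.1}
$$
have finite norm.

Consider words $v=(v_1,\dots,v_j)$ with $v_i\in\{1,\dots,2^i\}$. Start with $I_\emptyset=[0,1]$. For each word $v$ of length $j-1$, choose $2^j$ disjoint closed subintervals of $I_v$. Let $\chi_{vl}$ be a plateau function for the $l$th subinterval, and let $I_{vl}$ be its middle third.

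Let $Z_{j,l}$ be the union of the supports of the $\chi_v$ with $|v|=j$ and $v_j=l$. For fixed $j$, these sets are disjoint. List the functions (G.1) for all words as $(e_\nu)$. Those arising from words of length $j$ have *level* $j$, and $d_j$ is their number.

Choose $w_j\in(0,1]$ with $w_j\sum_{\text{level }j}\|e_\nu\|_M\le2^{-j}$. Put
$$
\eta_j=2^{-j-3}w_j/d_j,\qquad D_j=2|\mathcal E|j,\qquad\varepsilon_j=2^{-k_j/j},
$$
where the integers $k_1<k_2<\cdots$ are so large that
$$
2^{2^j}(8/\eta_j)^{D_j+1}\sqrt{\varepsilon_j}\le1.\tag{G.2}
$$
In particular, $8\sqrt{\varepsilon_j}\le\eta_j$.

**Step 2: a random global cost.** Independently, take $\theta_{j,l}$ uniform on $[0,1]$ and $J_j$ uniform on $\{1,\dots,2^j\}$. Let $s_{j,l}=\mathbf 1[l=J_j]$. Define
$$
\varphi=\sum_j\eta_j\sum_{|v|=j}\theta_{j,v_j}\chi_v,\qquad\psi=\sum_j\varepsilon_j\sum_{|v|=j}s_{j,v_j}\chi_v^2,
$$
$$
f(y,z)=y^2+\chi_0(y)\big(\varphi(z)^2-2y\varphi(z)-\psi(z)\big).
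$$
Both $\varphi$ and $\psi$ take values in $[0,1/8]$. So $f>0$ for $|y|>1$, while $f=(y-\varphi)^2-\psi$ for $|y|\le1$.

It follows that $f^\star=-\sum_j\varepsilon_j$. The unique minimizer is $(\varphi(z^\star),z^\star)$, where $z^\star$ is the common point of the intervals $I_{(J_1,\dots,J_j)}$. Moreover,
$$
z\notin Z_{j,J_j}\quad\Longrightarrow\quad f(y,z)-f^\star\ge\varepsilon_j.\tag{G.3}
$$

On the support of $\chi_v$, where $|v|=j$, the lower levels of $\varphi$ sum to the constant $\Phi_v=\sum_{i<j}\eta_i\theta_{i,v_i}$. Hence $f=y^2+\sum_\nu g_\nu e_\nu$, where the three functions (G.1) belonging to $v$ have the coefficients
$$
\eta_j^2\theta_{j,v_j}^2-\varepsilon_js_{j,v_j},\qquad2\eta_j\Phi_v\theta_{j,v_j},\qquad-2\eta_j\theta_{j,v_j}.\tag{G.4}
$$
Each has absolute value at most $2\eta_j$.

**Step 3: the local costs.** For $\nu$ of level $j$, take an independent $\omega_\nu$ uniform on $[0,w_j)$. Set
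$$
f_1=n\Big(y^2-\sum_\nu\omega_\nu e_\nu\Big),\qquad f_2=n\sum_\nu(\omega_\nu+g_\nu)e_\nu,
$$
and $f_i=0$ for $i>2$. The average is $f$. The series converge in $\|\cdot\|_M$, so the local costs lie in $\mathcal C_M$ and have bounded Hessians.

In the *wrapped experiment*, each $\omega_\nu+g_\nu$ is replaced by its residue in $[0,w_j)$. This changes the problem with probability at most $\sum_j2\eta_jd_j/w_j=1/4$. Steps 4 and 5 concern the wrapped experiment. In it, the inputs are $\omega$ and $\omega+g$ in the compact group $\mathbb T=\prod_j(\mathbb R/w_j\mathbb Z)^{d_j}$, and $\omega$ has the Haar distribution.

**Step 4: approximation by a low-degree polynomial.** Fix $j$, and replace $(s_{j,l})_l$ by an arbitrary vector $s\in\{0,1\}^{2^j}$. For $\Lambda\subseteq\{1,\dots,2^j\}$, let $P_\Lambda(s)$ be the probability that the $z$-coordinate of $x_1(k_j)$ lies in $\bigcup_{l\in\Lambda}Z_{j,l}$. Regard $P_\Lambda$ as a multilinear polynomial in $s$.

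Condition on the seed and on the variables $\theta$ and $J$ of all other levels. There are at most $2^{|\mathcal E|k_j}=\varepsilon_j^{-D_j/2}$ transcripts. For each transcript, the pairs of inputs that produce both the transcript and the event form a measurable product set $X\times Y\subseteq\mathbb T^2$.

The function $g\mapsto\Pr(\omega\in X,\ \omega+g\in Y)$ is a convolution of two indicator functions. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum at most $1$. So the probability of the event, given $g$, is a combination of characters with coefficients of absolute sum at most $\varepsilon_j^{-D_j/2}$.

Each character has the form $\exp(\mathrm i\sum_\nu t_\nu g_\nu)$, with finitely many nonzero real $t_\nu$. By (G.4), only the first coefficients at level $j$ involve $s$, and all other $g_\nu$ are affine in $(\theta_{j,l})_l$. Up to a factor of modulus one that does not depend on $s$, the expectation of the character over $(\theta_{j,l})_l$ is therefore
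$$
\prod_lm_l\Big(1+s_l\big(e^{-\mathrm i\xi_l\varepsilon_j}-1\big)\Big),\qquad m_l=\int_0^1e^{\mathrm i(\xi_l\eta_j^2\theta^2+\xi_l'\theta)}\,d\theta,
$$
for some real $\xi_l$ and $\xi_l'$. We have $|m_l|\le1$. For $\xi_l\ne0$, Lemma 5(b) gives
$$
|m_l|\,\big|e^{-\mathrm i\xi_l\varepsilon_j}-1\big|\le\frac8{\sqrt{2|\xi_l|\eta_j^2}}\sqrt{2|\xi_l|\varepsilon_j}=\frac{8\sqrt{\varepsilon_j}}{\eta_j},
$$
and for $\xi_l=0$ the left side is zero.

Now remove the conditioning. Each coefficient of $P_\Lambda$ of degree $d$ has absolute value at most
$$
\varepsilon_j^{-D_j/2}\big(8\sqrt{\varepsilon_j}/\eta_j\big)^d .
$$
By (G.2), the coefficients of degree greater than $D_j$ have absolute sum at most $1$. The multilinear polynomial $P_\Lambda$ maps $[0,1]^{2^j}$ into $[0,1]$. Hence its part of degree at most $D_j$ maps this cube into $[-1,2]$.

**Step 5: the deepest candidate is rarely found.** Let $\mathbf 1_\Lambda$ be the indicator vector of $\Lambda$, and put
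$$
b_{l'l}=P_{\{l'\}}(\mathbf 1_{\{l\}})-P_{\{l'\}}(0).
$$
Restrict the low-degree part of $P_\Lambda$ to the segment $s=t\mathbf 1_\Lambda$, $0\le t\le1$. Its derivative at $t=0$ is $\sum_{l,l'\in\Lambda}b_{l'l}$. By Lemma 5(c),
$$
\Big|\sum_{l,l'\in\Lambda}b_{l'l}\Big|\le3D_j^2\quad\text{for every }\Lambda.\tag{G.5}
$$
The average of this sum over all $\Lambda$ equals $\frac14\sum_{l,l'}b_{l'l}+\frac14\sum_lb_{ll}$. Applying (G.5) to the average and to the full index set gives $\sum_lb_{ll}\le15D_j^2$.

Also $\sum_lP_{\{l\}}(0)\le1$. Therefore the $z$-coordinate of $x_1(k_j)$ lies in $Z_{j,J_j}$ with probability
$$
2^{-j}\sum_lP_{\{l\}}(\mathbf 1_{\{l\}})\le2^{-j}\big(1+15D_j^2\big).
$$
These probabilities are summable in $j$. Almost surely, the event occurs for only finitely many $j$.

The wrapped and original problems agree with probability at least $3/4$, and this agreement does not depend on the seed. By Fubini's theorem, there is a realization of the costs for which they agree and for which the last conclusion holds for almost every seed. For this problem, (G.3) gives, almost surely,
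$$
f(x_1(k_j))-f^\star\ge2^{-k_j/j}\qquad\text{for all large }j .
$$
Taking $k_j$th roots proves the claim. ∎
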